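\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\PG}{PG}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\calC}{\mathcal C}
\newcommand{\calL}{\mathcal L}
\newcommand{\eu}{\mathrm e}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}

\title[Extension complexity of projective geometries]{Projective geometries have polynomial extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The projective geometry $\PG(r-1,q)$ is the complete matroid of rank $r$ over the field with $q$ elements. If $n$ is its number of points, then the number of facets and the hitting number of its base polytope both grow like $n^{\Theta(r)}$. We show that this polytope nevertheless has an explicit extended formulation of size $2^{O(r)}n$. This is polynomial in $n$, uniformly in $r$ and $q$, and optimal up to the factor $2^{O(r)}$. In particular, every binary matroid of rank $r$ on $n$ elements has extension complexity at most $2^{O(r)}+n$. Our bound extends to the matroids of almost affine codes, which need not be representable. The formulation comes from a communication protocol that is allowed to make mistakes, and pays for them out of the slack that it computes.
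\end{abstract}

\maketitle

\noindent\textbf{Keywords:} extended formulations; matroid polytope; projective geometry; binary matroids; hitting number; randomized protocol.

\section{Introduction}

Many polytopes of combinatorial optimization have far too many facets to be written down, and yet are projections of polyhedra with few facets. An \emph{extended formulation} of a polytope $P$ is a system of linear equations and inequalities, possibly in additional variables, whose solution set projects onto $P$. Its \emph{size} is the number of inequalities, and the least possible size is the \emph{extension complexity} $\xc(P)$. The study of this parameter goes back to Yannakakis \cite{Yannakakis}.

Let $M$ be a matroid of rank $r$ on $n$ elements, and let $B(M)$ be its base polytope. Formulations of polynomial size are known for graphic and cographic matroids \cite{Martin,Wong}, for sparsity and count matroids \cite{CKWW,Iwata}, and for regular matroids \cite{AF}. For the last class Aprile \cite{Aprile26} recently reached size $O(rn)$, which is tight up to logarithmic factors by a result of Pelleriti and Pokutta \cite{PPtree}. Each of these constructions rests on graphs, either directly or through Seymour's decomposition. In the other direction, Rothvo\ss{} \cite{Rothvoss} showed by counting that some matroids need exponential size, and Pelleriti and Pokutta \cite{PPexp} gave explicit, non-binary, matroids that need nearly exponential size.

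Our starting point is a method of Aprile \cite{Aprile22} that applies to all matroids. The \emph{hitting number} $h(M)$ is the least number of vertices of $B(M)$ needed to meet every facet defined by a rank inequality, and he proved that $\xc(B(M))=O(h(M)\cdot n\cdot r)$. Since deleting elements cannot increase the extension complexity, he proposed to first extend $M$ to a \emph{complete} matroid of the same rank, and to apply the bound there. This works for graphic matroids, where the stars of the complete graph form a hitting set. Pokutta \cite{Pokutta} has since shown that it fails for regular matroids, see \cite{Aprile26}.

Over a finite field $\F_q$ there is exactly one complete matroid of rank $r$. It is the projective geometry $\PG(r-1,q)$, whose $n=(q^r-1)/(q-1)$ elements are the one-dimensional subspaces of $\F_q^r$. The base polytope of every simple $\F_q$-representable matroid of rank $r$ is a face of its base polytope. This makes it a basic test case for the question, raised in \cite{Aprile22,AF}, of how large the extension complexity of binary matroids can be. Here every nonzero proper subspace defines a facet, and the hitting number is at least $n^{r/4-2}$ (Proposition \ref{prop:hitting}). To the best of our knowledge, no formulation of size $n^{o(r)}$ was known.

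In this paper we show that projective geometries have polynomial extension complexity. Our main result (Theorem \ref{thm:main}) is that there is an absolute constant $C$ such that
\begin{equation}\label{eq:main}
\xc(B(M))\leq C^r q^{r-1}+n
\end{equation}
for every $\F_q$-representable matroid $M$ of rank $r$ on $n$ elements. The formulation is explicit, and can be written down in time polynomial in $q^r$ and $n$. For $M=\PG(r-1,q)$ with $r\geq2$ we obtain
\[
n\leq \xc(B(M))\leq 2^{O(r)}\,n .
\]
So the extension complexity of a projective geometry is linear in $n$ when the rank is fixed, is $n^{1+o(1)}$ when $q\to\infty$, and is bounded by one fixed polynomial in $n$ in all cases.

For general matroids over a fixed field, \eqref{eq:main} replaces the bound $2^{O(r^2)}+n$, obtained by listing all subspaces, with a bound that is single exponential in the rank. It is polynomial when the rank is $O(\log n)$, and by duality the same conclusion holds when the corank is $O(\log n)$. It does not decide the question for binary matroids whose rank and corank are both large. We also prove \eqref{eq:main} for the matroids of almost affine codes over an alphabet of any size $q$ (Theorem \ref{thm:affine}). Some such hypothesis is needed, as there are matroids with the same rank and number of elements as $\PG(r-1,2)$ and with extension complexity $n^{\Omega(\log n)}$.

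As in \cite{Aprile22}, the formulation comes from the correspondence between extended formulations and randomized protocols due to Faenza, Fiorini, Grappe and Tiwary \cite{FFGT}. Our protocol runs in many rounds, and in each round a long message is replaced by a short fingerprint. A fingerprint can be misread, whereas an extended formulation has to be exact. The main idea is to arrange that a mistake can only happen when the long message certifies a slack of at least one, and to use this unit to pay for the mistake. Hashing was used to construct extended formulations by Kaibel, Pashkovich and Theis \cite{KPT}, in the form of perfect hash families, which make no mistakes. The way our rounds become cheaper as a set shrinks recalls the disjointness protocol of H\aa stad and Wigderson \cite{HW}.

The rest of the paper is organized as follows. Section \ref{sec:prelim} fixes notation, outlines the protocol and recalls two tools from derandomization. Section \ref{sec:proof} contains the proof of the main result. Section \ref{sec:classes} applies it to projective geometries, modular matroids and integer matrices, and extends it to almost affine codes. Section \ref{sec:open} lists some open questions.

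\section{Preliminaries}\label{sec:prelim}

Our matroid terminology follows \cite{Oxley}, and logarithms are in base $2$. Let $M$ be a matroid of rank $r\geq 1$ on a set $E$ of $n$ elements. For $X\subseteq E$ and $x\in\R^E$, let $\chi^X$ be the incidence vector of $X$ and let $x(X)=\sum_{e\in X}x_e$. By a theorem of Edmonds \cite{Edmonds}, the convex hull of the incidence vectors of independent sets is
\[
P(M)=\{x\in\R^E_+ : x(F)\leq \rk(F)\text{ for every flat }F\}.
\]
Adding the equation $x(E)=r$ gives $B(M)$, so it is enough to find formulations of $P(M)$.

A vector $x\geq 0$ lies in $P(M)$ if and only if it vanishes on the loops and its sums over the parallel classes form a point of the independence polytope of the simplification of $M$. Hence, at the price of $n$ inequalities, we may assume that $M$ is simple.

Let $M$ be simple and represented by an $r\times n$ matrix over $\F_q$, so that
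\begin{equation}\label{eq:n}
n\leq \frac{q^r-1}{q-1}\leq 2q^{r-1}.
\end{equation}
Let $\calC\subseteq\F_q^E$ be the row space of the matrix. We call its $q^r$ elements \emph{codewords}, and write $Z(c)=\{e\in E:c_e=0\}$. For $X\subseteq E$, the set
\[
\calC_X=\{c\in\calC: X\subseteq Z(c)\}
\]
is a subspace of dimension $r-\rk(X)$. For an independent set $K$ and $z\in\F_q^K$, let
\[
\calC(z)=\{c\in\calC: c|_K=z\}.
\]
A flat $F$ is \emph{complementary} to $K$ if $\rk(F)=r-|K|$ and $\rk(F\cup K)=r$. If $B_0$ is any basis of $M$, then every flat $F$ is complementary to some $K\subseteq B_0$, as one sees by extending a basis of $F$ with elements of $B_0$.

\begin{lem}\label{lem:codeword}
Let $K$ be independent and $z\in\F_q^K$. Then $|\calC(z)|=q^{r-|K|}$, and for every flat $F$ complementary to $K$ there is $c\in\calC(z)$ with $F\subseteq Z(c)$.
\end{lem}
\begin{proof}
Every assignment of values to the elements of a basis extends to exactly one codeword. This gives the first claim. If $X$ is a basis of $F$, then $X$ and $K$ are disjoint and their union is a basis of $M$. So some $c\in\calC(z)$ lies in $\calC_X$. Finally $\calC_X=\calC_F$, since $\calC_F\subseteq\calC_X$ and the two sets have the same size.
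\end{proof}

\subsection{Randomized protocols}\label{sec:prot}
In the game of \cite{FFGT}, Alice holds a flat $F$ of rank $k$ and Bob holds an independent set $I$. After communicating, they must output a nonnegative random number whose expectation is the slack $k-|F\cap I|$. A protocol that exchanges $d$ bits yields a formulation of $P(M)$ of size about $2^d$. We now outline our protocol. The outline serves only as a guide: Section \ref{sec:proof} works directly with the corresponding linear system.

If $|I|\leq k$ the game is easy. The slack is $(k-|I|)+|I\setminus F|$, where Bob knows the first term, and the second is estimated by sending Alice a random element of $I$. So the goal is to discard elements of $I\setminus F$ until at most $k$ elements remain. Alice begins by naming a set $K\subseteq B_0$ to which $F$ is complementary, which takes $r$ bits. In each round, Bob chooses a \emph{seed} $z\in\F_q^K$ from a short public list, and Alice takes the codeword $c$ of Lemma \ref{lem:codeword}. If Bob knew $c$, he could replace $I$ by $I\cap Z(c)$ without changing the slack. He chooses the seed so that this is guaranteed to shrink $I$.

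Over a large field one round suffices. Over a small field we use many rounds, and Alice cannot afford to send $c$ in each of them. She sends a fingerprint instead, and Bob compares it with those of the codewords in $\calC(z)$ that have at least $k$ zeros in $I$. If $c$ is one of these, he identifies it correctly. If not, he may be misled, with probability at most $1/r$, and this raises the expected output by at most $k/r\leq1$. But in this case $|I\cap Z(c)|\leq k-1$, so there is a spare unit of slack. The exact balance is nonnegative, and Bob can compute it from $c$. It is paid on a separate branch of the protocol, in which Alice sends $c$ in full and the game ends. Thus a full codeword is sent at most once in any run.

\subsection{Seeds and fingerprints}
The seeds come from the powering construction of small-bias spaces of Alon, Goldreich, H\aa stad and Peralta \cite{AGHP}. We include a proof, since we need a size bound that does not depend on $q$.

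\begin{lem}\label{lem:space}
For all positive integers $\ell$ and $m$ there is a multiset $S$ of at most $m^4$ vectors of $\F_q^\ell$ such that, for every subspace $Y\subseteq\F_q^\ell$ of codimension $d$, a uniformly random $z\in S$ satisfies
\[
\Pr[z\in Y]\leq q^{-d}+\ell/m .
\]
\end{lem}
\begin{proof}
We identify $y\in\F_q^\ell$ with the polynomial $y(T)=\sum_{i=0}^{\ell-1}y_iT^i$. If $q\geq m$, take the vectors $(1,\alpha,\dots,\alpha^{\ell-1})$ for $m$ distinct elements $\alpha\in\F_q$. A proper subspace $Y$ contains at most $\ell-1$ of them, because a nonzero $y\in Y^\perp$ has at most $\ell-1$ roots.

If $q<m$, let $\mathbb K$ be an extension field of $\F_q$ with $m\leq|\mathbb K|\leq m^2$, and let $\Tr:\mathbb K\to\F_q$ be the trace. Take the vectors $z=(\Tr(\gamma\alpha^i))_{i=0}^{\ell-1}$ for all $\alpha,\gamma\in\mathbb K$. Then $\langle y,z\rangle=\Tr(\gamma\, y(\alpha))$. If $\psi$ is a nontrivial additive character of $\F_q$, averaging first over $\gamma$ gives
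\[
\Pr[z\in Y]=q^{-d}\sum_{y\in Y^\perp}\mathbb E\,\psi(\langle y,z\rangle)
=q^{-d}\sum_{y\in Y^\perp}\Pr[y(\alpha)=0]\leq q^{-d}+\frac{\ell}{m}.\qedhere
\]
\end{proof}

The fingerprints are the usual polynomial ones, see \cite{KN}.

\begin{lem}\label{lem:finger}
Let $q\leq 4^r$, let $L\geq1$, and let $p\geq 3L^2r^3$ be a prime. There are maps $\varphi_a:\calC\to\F_p$, for $a\in\F_p$, with the following property. For every $\calL\subseteq\calC$ with $|\calL|\leq L$ there is a nonempty set $A\subseteq\F_p$ such that:
\begin{enumerate}[(i)]
\item $\varphi_a$ is injective on $\calL$ for every $a\in A$;
\item for every $c\in\calC\setminus\calL$, at most $|A|/r$ elements $a\in A$ satisfy $\varphi_a(c)\in\varphi_a(\calL)$.
\end{enumerate}
\end{lem}
\begin{proof}
As $|\calC|=q^r\leq 2^{2r^2}$, we can assign to the codewords $c$ distinct polynomials $f_c\in\F_p[T]$ of degree less than $2r^2$ with coefficients in $\{0,1\}$. Let $\varphi_a(c)=f_c(a)$. Two distinct codewords have the same image for fewer than $2r^2$ values of $a$. Let $A$ consist of all $a$ for which $\varphi_a$ is injective on $\calL$. Then $|A|\geq p-L^2r^2\geq 2Lr^3$. The number of elements $a$ in (ii) is at most $2Lr^2\leq|A|/r$.
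\end{proof}

\section{Proof}\label{sec:proof}

This section proves Theorem \ref{thm:main}. Let $M$ be simple and represented over $\F_q$. We first fix an independent set $K$ and treat only the flats complementary to $K$. We write $\ell=|K|$ and $k=r-\ell$, and identify $\F_q^K$ with $\F_q^\ell$.

For $0\leq j\leq\ell$, a \emph{$j$-cone} is a polyhedral cone $Q\subseteq\R^E\times\R$ with the following two properties.
\begin{enumerate}[(C1)]
\item $x(F)\leq t$ for every $(x,t)\in Q$ and every flat $F$ complementary to $K$.
\item $(\chi^I,k)\in Q$ for every independent set $I$ with $|I|\leq k+j$.
\end{enumerate}
Our cones are given by homogeneous extended formulations, and the \emph{size} of a cone is the size of its formulation. If several cones satisfy (C1), then so does their Minkowski sum. The sum contains each of them, and its size is the sum of their sizes. This is the conic form of Balas' union \cite{Balas}.

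Clearly
\begin{equation}\label{eq:base}
\{(x,t):x\geq0,\ x(E)\leq t\}
\end{equation}
is a $0$-cone of size $n+1$. Our goal is a small $\ell$-cone, so from now on $\ell\geq1$. For $X\subseteq E$ consider the subspace
\[
Y_X=\{c|_K:c\in\calC_X\}\subseteq\F_q^\ell .
\]
Its dimension is at most $r-\rk(X)$, and $z\in Y_X$ if and only if some codeword of $\calC(z)$ vanishes on $X$.

We start with large fields, where no fingerprints are needed.

\begin{lem}\label{lem:large}
If $q>4^r$, there is an $\ell$-cone of size at most $4^r(n+q^k)$.
\end{lem}
\begin{proof}
Let $S$ be the multiset of the vectors $(1,\alpha,\dots,\alpha^{\ell-1})$ for $4^r$ distinct elements $\alpha\in\F_q$. For $z\in S$ let
\[
Q_z=\{(x,t):x\geq0,\ x(Z(c))\leq t\text{ for all }c\in\calC(z)\}.
\]
By Lemma \ref{lem:codeword}, this cone has size $n+q^k$ and satisfies (C1). It remains to check (C2) for $\sum_{z\in S}Q_z$.

Extend a given independent set $I$ to a basis $B$. For $X\subseteq B$ with $|X|=k+1$, the subspace $Y_X$ is proper, so it contains at most $\ell-1$ members of $S$. As $(\ell-1)2^r<4^r$, some $z\in S$ lies in none of these subspaces. Then every $c\in\calC(z)$ has at most $k$ zeros in $B$, and hence $(\chi^I,k)\in Q_z$.
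\end{proof}

Over a small field we make only partial progress in each round. For $1\leq j\leq r$ set
\[
\beta_j=\log\frac{4r}{j},\qquad b_j=\Big(\frac{4r}{j}\Big)^{j}=2^{j\beta_j},\qquad w_j=1+\Big\lfloor\frac{j}{8\beta_j}\Big\rfloor .
\]
When Bob has $j$ elements too many, a round will cost $O(\log b_j)$ bits and discard at least $w_j$ elements. Note that $\beta_j\geq2$ and $1\leq w_j\leq j$. The sequence $b_j$ is increasing, so $4r\leq b_j\leq4^r$. Moreover $\binom ri\leq(\eu r/j)^j\leq b_j$ for $0\leq i\leq j$.

Let $1\leq j\leq\ell$, and let $I$ be an independent set with $|I|=k+j$. We call $z\in\F_q^\ell$ \emph{good} for $I$ if:
\begin{enumerate}[(G1)]
\item every $c\in\calC(z)$ satisfies $|I\cap Z(c)|\leq k+j-w_j$;
\item at most $8b_j^2$ codewords $c\in\calC(z)$ satisfy $|I\cap Z(c)|\geq k$.
\end{enumerate}

\begin{lem}\label{lem:seeds}
For $1\leq j\leq\ell$ there is a set $S_j\subseteq\F_q^\ell$ with $|S_j|\leq b_j^{12}$ that contains a good vector for every independent set of size $k+j$.
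\end{lem}
\begin{proof}
Write $b=b_j$, $\beta=\beta_j$ and $u=w_j-1$. We first show that
\begin{equation}\label{eq:GV}
\binom ru 2^{u-j}\leq\frac12 .
\end{equation}
This is clear if $u=0$. Otherwise $j\geq16$. The function $u\mapsto u\log(2\eu r/u)$ is increasing on $(0,2r]$, and $4\eu\beta\leq 8^\beta$ because $\beta\geq2$. Therefore
\[
\log\Big(\binom ru2^u\Big)\leq u\log\frac{2\eu r}{u}\leq\frac{j}{8\beta}\big(\beta+\log(4\eu\beta)\big)\leq\frac j2,
\]
which proves \eqref{eq:GV}.

Apply Lemma \ref{lem:space} with $m=\lceil 8rb\rceil\leq b^3$, and let $S_j$ be the underlying set of the multiset $S$. A random $z\in S$ lies in a given subspace of codimension $d$ with probability at most $q^{-d}+1/(8b)$. Fix an independent set $I$ of size $k+j$.

If (G1) fails, then $z\in Y_X$ for some $X\subseteq I$ with $|X|=k+j-u$. There are at most $\binom ru\leq b$ such sets, and each $Y_X$ has codimension at least $j-u$. By \eqref{eq:GV}, the probability that (G1) fails is at most $1/2+1/8$.

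Now consider the sets $X\subseteq I$ with $|X|=k$. There are at most $\binom rj\leq b$ of them. For such a set $\dim\calC_X=\ell$. Hence, if $Y_X$ has codimension $d_X$, then $\calC_X\cap\calC(z)$ has $q^{d_X}$ elements when $z\in Y_X$, and is empty otherwise. Call $X$ \emph{heavy} if $q^{d_X}>8b$. The probability that $z\in Y_X$ for some heavy $X$ is at most $b\cdot 2/(8b)=1/4$. If this does not happen, then each $X$ accounts for at most $8b$ codewords of $\calC(z)$, and (G2) holds.

Thus $z$ is good for $I$ with probability at least $1/8$.
\end{proof}

The next lemma is one round of the protocol, and it is the heart of the proof.

\begin{lem}\label{lem:round}
Let $q\leq4^r$ and $1\leq j\leq\ell$. If there is a $(j-w_j)$-cone $Q'$ of size $s$, then there is a $j$-cone of size at most $b_j^{30}(s+n+q^k)$.
\end{lem}
\begin{proof}
Write $b=b_j$ and let $L=8b^2$. Choose a prime $p$ with $3b^7\leq p\leq 6b^7\leq b^9$. Since $r\leq b/4$, we have $p\geq3L^2r^3$, so Lemma \ref{lem:finger} provides maps $\varphi_a$.

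For $z\in S_j$, let $Q_z$ be the set of pairs $(x,t)$ for which there are $x^a,y^{a,v}\in\R^E$ and $t^{a,v}\in\R$, for $a,v\in\F_p$, such that
\begin{align}
&x=\sum_{a\in\F_p}x^a, \label{eq:split}\\
&(y^{a,v},t^{a,v})\in Q'\quad\text{and}\quad y^{a,v}\leq x^a &&\text{for all }a,v\in\F_p, \label{eq:rec}\\
&\sum_{a\in\F_p}\Big(t^{a,\varphi_a(c)}+\big(x^a-y^{a,\varphi_a(c)}\big)(Z(c))\Big)\leq t &&\text{for all }c\in\calC(z). \label{eq:balance}
\end{align}
In the language of Section \ref{sec:prot}, the index $a$ is Bob's choice of fingerprint, $v$ is Alice's answer, and \eqref{eq:balance} is the branch in which she sends $c$ in full. We claim that $Q=\sum_{z\in S_j}Q_z$ is a $j$-cone. This suffices, as its size is at most
\[
|S_j|\big(p^2(s+n)+q^k\big)\leq b^{30}(s+n+q^k).
\]

We first prove (C1) for each $Q_z$. Let $(x,t)\in Q_z$ and let $F$ be complementary to $K$. By Lemma \ref{lem:codeword} there is $c\in\calC(z)$ with $F\subseteq Z(c)$. For $a\in\F_p$ and $v=\varphi_a(c)$, the two conditions in \eqref{eq:rec} give
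\[
x^a(F)=y^{a,v}(F)+(x^a-y^{a,v})(F)\leq t^{a,v}+(x^a-y^{a,v})(Z(c)).
\]
Summing over $a$ and using \eqref{eq:split} and \eqref{eq:balance}, we get $x(F)\leq t$.

We now prove (C2). Let $I$ be independent with $|I|\leq k+j$, and extend it to an independent set $I^+$ of size $k+j$. Choose $z\in S_j$ good for $I^+$, and let
\[
\calL=\{c\in\calC(z):|I^+\cap Z(c)|\geq k\}.
\]
By (G2) we have $|\calL|\leq L$. Let $A$ be the set given by Lemma \ref{lem:finger}, and put $\lambda_a=1/|A|$ for $a\in A$ and $\lambda_a=0$ otherwise. Define $x^a=\lambda_a\chi^I$ and
\[
(y^{a,v},t^{a,v})=
\begin{cases}
\lambda_a\,(\chi^{I\cap Z(c')},k) & \text{if $a\in A$ and $v=\varphi_a(c')$ with $c'\in\calL$,}\\
(0,0) & \text{otherwise.}
\end{cases}
\]
This is well defined by Lemma \ref{lem:finger}(i). Condition \eqref{eq:split} holds with $x=\chi^I$. By (G1), each set $I\cap Z(c')$ is independent of size at most $k+j-w_j$, so \eqref{eq:rec} holds too. To check \eqref{eq:balance} with $t=k$, let $c\in\calC(z)$. There are two cases.
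\begin{enumerate}
\item $c\in\calL$. For $a\in A$ we have $t^{a,\varphi_a(c)}=\lambda_ak$, and the vector $x^a-y^{a,\varphi_a(c)}=\lambda_a\chi^{I\setminus Z(c)}$ vanishes on $Z(c)$. The left side of \eqref{eq:balance} equals $k$.
\item $c\notin\calL$. Then $|I\cap Z(c)|\leq k-1$. All vectors $y^{a,v}$ are nonnegative, so
\[
\sum_a\big(x^a-y^{a,\varphi_a(c)}\big)(Z(c))\leq|I\cap Z(c)|\leq k-1 .
\]
By Lemma \ref{lem:finger}(ii) we also have $\sum_a t^{a,\varphi_a(c)}\leq k/r\leq1$. The left side of \eqref{eq:balance} is at most $k$.
\end{enumerate}
Hence $(\chi^I,k)\in Q_z\subseteq Q$.
\end{proof}

The point of Lemma \ref{lem:round} is that $q^k$ is added to $s$, and does not multiply it. We can now prove the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that every $\F_q$-representable matroid $M$ of rank $r\geq1$ on $n$ elements satisfies
\[
\xc(B(M))\leq\xc(P(M))\leq C^rq^{r-1}+n .
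\]
Given a representation of $M$, a formulation of at most this size can be constructed deterministically in time polynomial in $q^r$ and $n$.
\end{thm}
\begin{proof}
As explained in Section \ref{sec:prelim}, it is enough to obtain size $2^{O(r)}q^{r-1}$ for simple $M$. We claim that for every independent set $K$ there is a $|K|$-cone $Q^K$ of size $2^{O(r)}q^{r-1}$. In view of \eqref{eq:n}, this follows from \eqref{eq:base} if $K=\emptyset$, and otherwise from Lemma \ref{lem:large} if $q>4^r$.

So let $\ell=|K|\geq1$ and $q\leq4^r$. Starting from $j=\ell$, replace $j$ by $j-w_j$ until $0$ is reached, and let $J$ be the set of positive values that occur. We begin with the cone \eqref{eq:base} and apply Lemma \ref{lem:round} for the values $j\in J$ in increasing order. If $s$ is the current size, then $s+n+q^k$ is initially $2n+1+q^k\leq6q^{r-1}$, and the step for $j$ multiplies it by at most $b_j^{30}+1\leq b_j^{31}$. We end with an $\ell$-cone of size at most $6q^{r-1}\prod_{j\in J}b_j^{31}$.

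The intervals $\{j-w_j+1,\dots,j\}$, for $j\in J$, partition $\{1,\dots,\ell\}$. Since $j\leq8w_j\beta_j$ and the sequence $\beta_i$ is decreasing,
\[
\sum_{j\in J}\log b_j=\sum_{j\in J}j\beta_j\leq8\sum_{j\in J}w_j\beta_j^2\leq8\sum_{i=1}^r\beta_i^2
\leq8r\int_0^1\log^2\frac4\theta\,d\theta .
\]
The integral is a finite constant. So $\prod_{j\in J}b_j=2^{O(r)}$, which proves the claim.

Fix a basis $B_0$ of $M$. Then
\[
P(M)=\{x\in\R^E_+:(x,r-|K|)\in Q^K\text{ for all }K\subseteq B_0\}.
\]
Indeed, the right side is convex, and by (C2) it contains $\chi^I$ for every independent set $I$. Conversely, every flat is complementary to some $K\subseteq B_0$, so by (C1) every point of the right side satisfies all rank inequalities. As there are $2^r$ sets $K$, this formulation has size $2^{O(r)}q^{r-1}$.

The numbers of variables and equations also grow by a factor $b_j^{O(1)}$ in the step for $j$, so they obey a bound of the same form. The primes and extension fields that we use have size $2^{O(r)}$ and can be found by exhaustive search. Everything else in the system is given by explicit formulas. In particular, good seeds and the sets $\calL$ and $A$ occur only in the analysis. This gives the running time.
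\end{proof}

\section{Projective geometries and other classes}\label{sec:classes}

In this section we draw consequences from Theorem \ref{thm:main} and from its proof.

\begin{cor}\label{cor:PG}
Let $M=\PG(r-1,q)$ with $r\geq2$, and let $n$ be its number of elements. Then
\[
n\leq\xc(B(M))\leq(C+1)^r\,n\leq n^{1+O(1/\log q)},
\]
where the implied constant is absolute.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:main} and $n\geq q^{r-1}\geq q^{r/2}$. As $M$ is connected, $B(M)$ has dimension $n-1$, and a polytope of dimension $d\geq1$ has extension complexity at least $d+1$.
\end{proof}

This cannot be obtained from the hitting number bound of \cite{Aprile22}, even after adding further elements to the matroid.

\begin{prop}\label{prop:hitting}
Let $M$ and $n$ be as in Corollary \ref{cor:PG}, and let $M'$ be a loopless matroid of rank $r$ that has $M$ as a restriction. Then $h(M')\geq n^{r/4-2}$.
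\end{prop}
\begin{proof}
Let $F$ be a flat of $M$ of rank $\lfloor r/2\rfloor$, and let $F'$ be its closure in $M'$. Each of $M'$, $M'|F'$ and $M'/F'$ is loopless and has a connected spanning restriction, so it is connected. Hence $F'$ defines a facet of $B(M')$, see \cite{FS}. There are at least $q^{\lfloor r^2/4\rfloor}$ choices of $F$, and they give distinct flats $F'$. A basis lies on the facet of $F'$ only if one of its $2^r$ subsets spans $F'$. Thus $h(M')\geq q^{\lfloor r^2/4\rfloor}/2^r$, and the claim follows from $n\leq q^r$ and $h(M')\geq1$.
\end{proof}

Nor is Corollary \ref{cor:PG} a consequence of the rank being small. There are at least $2^{\binom nr/n}$ sparse paving matroids of rank $r$ on $n$ elements, by the construction of Graham and Sloane \cite{GS}. The counting argument of \cite{Rothvoss} shows that at most $2^{n^{O(1)}s^2}$ polytopes with vertices in $\{0,1\}^n$ have extension complexity at most $s$. For $n=2^r-1$, some matroid of rank $r$ therefore has extension complexity $n^{\Omega(\log n)}$.

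\begin{cor}\label{cor:classes}
The base polytopes of the following matroids have extension complexity polynomial in the number $n$ of elements:
\begin{enumerate}[(i)]
\item $\F_q$-representable matroids whose rank or corank is $O(\log n/\log q)$;
\item modular matroids.
\end{enumerate}
\end{cor}
\begin{proof}
Part (i) follows from Theorem \ref{thm:main}, since duality preserves representability and $B(M^*)$ is the image of $B(M)$ under $x\mapsto\chi^E-x$.

For (ii), every connected component of a modular matroid either has rank at most three or simplifies to a projective geometry over a finite field \cite[Sections 6.1 and 6.9]{Oxley}. In the first case it has $O(n^2)$ flats, and in the second case Corollary \ref{cor:PG} applies to its simplification. The base polytope of a matroid is the product of those of its components.
\end{proof}

Part (i) includes the affine geometries, and the matroids of Hamming codes and of primitive binary BCH codes of fixed designed distance. Reduction modulo small primes gives a bound in characteristic zero as well.

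\begin{cor}\label{cor:integer}
Let $M$ be the column matroid, over the rationals, of an $r\times n$ integer matrix of rank $r$ whose $r\times r$ minors have absolute value at most $\Delta$, where $\Delta\geq2$. Then, for an absolute constant $C'$,
\[
\xc(B(M))\leq(C'\log\Delta)^r+C'n\log\Delta .
\]
\end{cor}
\begin{proof}
By Chebyshev's estimate, there is $N=O(\log\Delta)$ such that the product of the primes up to $N$ exceeds $\Delta$. Consider the primes $p\leq N$ modulo which the matrix has rank $r$, and let $M_p$ be its column matroid over $\F_p$. Every basis of $M_p$ is a basis of $M$. Conversely, a nonzero $r\times r$ minor is not divisible by all primes up to $N$, so every basis of $M$ is a basis of some $M_p$. Hence $B(M)$ is the convex hull of the union of the polytopes $B(M_p)$. Balas' union \cite{Balas} and Theorem \ref{thm:main} give $\xc(B(M))\leq N(C^rN^{r-1}+n+1)$.
\end{proof}

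For example, the rational matroid formed by all $n=2^r-1$ nonzero $0/1$ vectors of length $r$ has $\Delta\leq r!$, so its extension complexity is at most $n^{O(\log\log n)}$.

Finally, the field can be dispensed with. Let $\Sigma$ be an alphabet of any size $q\geq2$. We say that $\calC\subseteq\Sigma^E$ is a \emph{$q$-ary code for $M$} if $|\calC|=q^r$ and, for every $X\subseteq E$, each word of $\calC$ agrees on $X$ with exactly $q^{r-\rk(X)}$ words of $\calC$. These are the almost affine codes of Simonis and Ashikhmin \cite{SA}. Their matroids are also known as secret-sharing or partition representable matroids \cite{BD,Matus}. They include all multilinear matroids, for instance the non-Pappus matroid, which is representable over no field.

\begin{thm}\label{thm:affine}
If a matroid $M$ of rank $r\geq1$ on $n$ elements has a $q$-ary code, then $\xc(B(M))\leq\xc(P(M))\leq C^rq^{r-1}+n$.
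\end{thm}
\begin{proof}
Restricting the code to a spanning set gives a $q$-ary code for the restriction of $M$, so we may assume that $M$ is simple. After renaming the symbols in each coordinate, we may assume that $\calC$ contains the all-zero word. Define $Z(c)$, $\calC_X$, $\calC(z)$ and the sets $Y_X$ as before. Then $|Y_X|\leq|\calC_X|=q^{r-\rk(X)}$, and restriction to a basis $B$ is a bijection from $\calC$ to $\Sigma^B$. So the proofs of Lemmas \ref{lem:codeword} and \ref{lem:finger} still apply.

The coordinates of a uniformly random codeword are uniform and pairwise independent. For $e\in E$, the real functions on $\calC$ that have mean zero and depend only on coordinate $e$ form a space of dimension $q-1$. These $n$ spaces are orthogonal to each other and to the constants. Hence $1+n(q-1)\leq q^r$, which is \eqref{eq:n}. In particular there are at most $q^{r^2}$ independent sets of any given size.

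The only other use of linearity was the choice of seeds in Lemmas \ref{lem:large} and \ref{lem:seeds}. We now choose them independently and uniformly at random from $\Sigma^K$.

Suppose that $q>4^r$, and fix a basis $B$. A random $z$ lies in $Y_X$ for some $X\subseteq B$ with $|X|=k+1$ with probability at most $2^r/q<q^{-1/2}$. By a union bound over the bases, some list of $2r^2\leq4^r$ seeds contains, for every $B$, a seed that avoids all these sets. This is what the proof of Lemma \ref{lem:large} requires.

Suppose that $q\leq4^r$, and fix an independent set $I$ of size $k+j$. By \eqref{eq:GV}, a random $z$ violates (G1) with probability at most $1/2$. For $X\subseteq I$ with $|X|=k$, the expectation of $|\calC_X\cap\calC(z)|$ is $1$. So the expected number of codewords counted in (G2) is at most $b_j$, and (G2) fails with probability at most $1/8$. Among $4r^3$ random seeds, none is good for $I$ with probability at most $(5/8)^{4r^3}<2^{-2r^3}\leq q^{-r^2}$. As $4r^3\leq b_j^{12}$, a union bound gives the conclusion of Lemma \ref{lem:seeds}.

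The proof of Lemma \ref{lem:round} and the size estimate in Theorem \ref{thm:main} now go through unchanged.
\end{proof}

\section{Open questions}\label{sec:open}

We have not tried to optimize the constant $C$, and the value given by the proof is very large. Corollary \ref{cor:PG} determines the exponent of $n$ asymptotically when $q\to\infty$, but not for a fixed field. Does the base polytope of $\PG(r-1,2)$ have extension complexity $n^{1+o(1)}$? Our formulation also breaks the symmetry of the geometry, through the basis $B_0$, the seeds and the fingerprints. In view of \cite{KPT}, it would be interesting to know whether a formulation of polynomial size can be invariant under the general linear group.

The bound of Corollary \ref{cor:integer} depends on the size of the entries of a representation. Is there a function $f$ such that every real-representable matroid has extension complexity at most $f(r)\,n^{O(1)}$? For arbitrary matroids this is ruled out by the counting argument of Section \ref{sec:classes}.

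Lastly, the formulation for $\PG(r-1,q)$ never refers to a flat of intermediate rank, since the sets $Z(c)$ with $c\neq0$ are hyperplanes. This suggests a parameter that, like the hitting number, makes sense for every matroid. Is $\xc(B(M))$ always bounded by a polynomial in $n$, $2^r$ and the number of hyperplanes of $M$?

\end{document}
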